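\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\claw}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Power of the Wilcoxon Change-Point Test for LRD Data]
{Power of the Wilcoxon Change-Point Test for Long-Range Dependent Data:
an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Dehling, Rooch and Taqqu on the
Wilcoxon change-point process of long-range dependent data under local
alternatives. Using second moments of partial sums and a single partition of
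the real line, we show that this process is uniformly close to a CUSUM process
plus a deterministic drift. The argument needs no limit theorem for empirical
processes, includes the null hypothesis, and gives an explicit error bound.
We deduce the asymptotic relative efficiency (ARE) of the Wilcoxon and CUSUM
tests, for long-range dependent and for independent noise alike.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
A shift in the level of a time series can be detected by comparing the early
observations with the late ones. The CUSUM test compares their values. The
Wilcoxon change-point test compares their ranks, and is therefore less
sensitive to outliers. For independent Gaussian data this robustness has a
price, since the ARE of the Wilcoxon test relative to the CUSUM test is
$3/\pi$. Dehling, Rooch and Taqqu (2017) discovered that for long-range
dependent (LRD) Gaussian data the ARE is $1$. Their main theorem, from which
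this follows, gives the limit of the Wilcoxon process under local alternatives.

Their proof has three layers. The first is the non-central limit theorem of
Dehling and Taqqu (1989) for the two-parameter empirical process, which is
proved by chaining. From it, Dehling, Rooch and Taqqu (2013) obtain the limit
of the Wilcoxon process under the null hypothesis. The terms created by the
shift are then treated by a second application of the empirical process
theorem, together with an almost sure representation, integration by parts and
the Glivenko--Cantelli theorem for ergodic sequences. Later work on local
alternatives for LRD data, by Tewes (2015) for Kolmogorov--Smirnov and
Cram\'er--von Mises tests and by Betken and Wendler (2022) for general rank
tests, also rests on uniform approximations of the empirical process.

For independent or weakly dependent data one can argue more directly, by
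showing that the degenerate term in the decomposition of Hoeffding (1948) is
negligible; see Cs\"org\H{o} and Horv\'ath (1988), Dehling, Fried, Garc\'ia and
Wendler (2013), and Dedecker and Sauli\`ere (2016). For LRD data, the work
closest to ours is that of Dehling, Rooch and Wendler (2017). They expand a
kernel into products of Hermite polynomials and estimate each product by the
Cauchy--Schwarz inequality and a maximal inequality. This requires a
summability condition which, as they show, fails for the Wilcoxon kernel. For
that kernel they return to the empirical process.

In this paper we use products of indicator functions instead. We cut the
half-plane $\{x\leq y+h\}$ into rectangles and small triangles, and this
disposes of the degenerate term for every shift $h$ (Lemma~\ref{le:deg}). The
main theorem then follows from the classical limit theorem for the partial sums
of a single function, which is the tool already needed for the CUSUM test. None
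of the three layers above is used. The same estimate covers independent data,
for which Dehling, Rooch and Taqqu (2017) give a separate proof. The limit
theorems and efficiency formulas below are theirs; our contribution is the
proof, together with the error bound in Proposition~\ref{pr:approx}.

The model is
\[
 X_i=\mu_i+\epsilon_i,\qquad \epsilon_i=G(\xi_i),\qquad i\geq1,
\]
with constants $\mu_i$ and a measurable function $G:\R\to\R$. The sequence
$(\xi_i)_{i\geq1}$ is stationary and Gaussian, with standard normal marginals
and correlations
\begin{equation}
 \rho(k)=k^{-D}L(k),\quad k\geq1,
\label{eq:acf}
\end{equation}
where $0<D<1$ and $L$ is slowly varying. The null hypothesis is that all
$\mu_i$ are equal. For fixed $\tau\in[0,1]$, the alternative with a shift of
height $h$ is
\[
 \mathcal A_{\tau,h}:\quad \mu_i=\mu+h\,1_{\{i>[n\tau]\}},\quad i=1,\ldots,n,
\]
so that $h=0$ gives the null hypothesis. The two tests are based on the
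processes
\begin{align*}
 D_n(\lambda)&=\frac1{n\,d_n}\sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n
 (X_j-X_i),\\
 W_n(\lambda)&=\frac1{n\,d_n}\sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n
 \Big(1_{\{X_i\leq X_j\}}-\frac12\Big),\qquad 0\leq\lambda\leq1,
\end{align*}
with $d_n$ defined in (\ref{eq:dn}) below. For processes indexed by $\lambda$,
the symbol $\claw$ means weak convergence in $D[0,1]$. We write $\|\cdot\|_2$
for the $L^2$-norm of a random variable.

\section{The CUSUM Process under Local Alternatives}
Let $H_q$ be the Hermite polynomial of degree $q$. If $Eg^2(\xi_1)<\infty$, put
$a_q(g)=E(g(\xi_1)H_q(\xi_1))$. The Hermite rank of $g$ is the least $q\geq1$
with $a_q(g)\neq0$. The orthogonality relations of the Hermite polynomials give
\begin{equation}
 \Cov(g(\xi_i),g(\xi_j))=\sum_{q\geq1}\frac{a_q(g)^2}{q!}\,\rho(i-j)^q.
\label{eq:cov}
\end{equation}
Fix an integer $m\geq1$ with $mD<1$. By Karamata's theorem (see Bingham, Goldie
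and Teugels (1987), Chapter~1),
\begin{align}
 d_n^2&:=\Var\Big(\sum_{i=1}^nH_m(\xi_i)\Big)
 \sim\frac{2\,m!}{(1-mD)(2-mD)}\,n^{2-mD}L^m(n),
\label{eq:dn}\\
 r(n)&:=\sum_{|k|<n}|\rho(k)|^m\sim\frac{2}{1-mD}\,n^{1-mD}L^m(n).
\label{eq:r}
\end{align}
Hence $n\,r(n)=O(d_n^2)$, $d_n\to\infty$ and $d_n/n\to0$. We always take $n$ so
large that $1\leq d_n\leq n$.

The only limit theorem for dependent variables that we use is the following
one, due to Taqqu (1975, 1979) and Dobrushin and Major (1979).

\begin{theoremA}
Let $Eg^2(\xi_1)<\infty$ and $a_q(g)=0$ for $1\leq q<m$, and put
$S_k=\sum_{i\leq k}(g(\xi_i)-Eg(\xi_i))$. Then
\[
 d_n^{-1}S_{[n\lambda]}\claw\frac{a_m(g)}{m!}\,Z_m(\lambda).
\]
Here $Z_m$ is the Hermite process of order $m$ with Hurst parameter $H=1-mD/2$
and $EZ_m^2(1)=1$. It has continuous paths, and $Z_1$ is fractional Brownian
motion $B_H$.
\end{theoremA}

The theorem is often stated for $a_m(g)\neq0$. If $a_m(g)=0$, apply that
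version to $g+\delta H_m$ and to $\delta H_m$, and let $\delta\to0$.

For the CUSUM process of the variables $g(\xi_i)$, Theorem~A gives
\begin{equation}
\begin{split}
 U_n^g(\lambda)&:=\frac1{n\,d_n}\sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n
 (g(\xi_j)-g(\xi_i))\\
 &=\frac1{d_n}\Big(\frac{[n\lambda]}nS_n-S_{[n\lambda]}\Big)
 \claw\frac{a_m(g)}{m!}\big(\lambda Z_m(1)-Z_m(\lambda)\big).
\end{split}
\label{eq:cusum}
\end{equation}

To describe the effect of the shift, consider the pairs with
$i\leq[n\lambda]<j$. Under $\mathcal A_{\tau,h}$, the difference $\mu_j-\mu_i$
equals $h$ when
\begin{equation}
 i\in A':=\{1,\ldots,[n(\lambda\wedge\tau)]\},\qquad
 j\in B':=\{[n(\lambda\vee\tau)]+1,\ldots,n\},
\label{eq:blocks}
\end{equation}
and it equals $0$ for the other pairs. The number of shifted pairs satisfies
\begin{equation}
 \big|\,|A'|\,|B'|-n^2\phi_\tau(\lambda)\big|\leq n,\qquad\text{where }
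 \phi_\tau(\lambda):=(\lambda\wedge\tau)\big(1-(\lambda\vee\tau)\big).
\label{eq:count}
\end{equation}

\begin{theorem}
\label{th:cusum}
Let $EG^2(\xi_1)<\infty$, let $G$ have Hermite rank $m$, and let $0<D<1/m$. If
$nh_n/d_n\to c\in\R$, then under $\mathcal A_{\tau,h_n}$
\[
 D_n(\lambda)\claw\frac{a_m(G)}{m!}\big(\lambda Z_m(1)-Z_m(\lambda)\big)
 +c\,\phi_\tau(\lambda).
\]
\end{theorem}

\begin{proof}
We have $D_n(\lambda)=U_n^G(\lambda)+h_n|A'|\,|B'|/(n\,d_n)$. Now use
(\ref{eq:cusum}) and (\ref{eq:count}).
\end{proof}

\section{The Wilcoxon Process under Local Alternatives}
\label{sec:wil}
Let $F$ be the distribution function of $\epsilon_1$. We use the same letter
for its law, so that $F(I)=P(\epsilon_1\in I)$. Put
\[
 J_q(x)=E\big(1_{\{G(\xi_1)\leq x\}}H_q(\xi_1)\big),\qquad
 \Delta(h)=\int_\R\big(F(x+h)-F(x)\big)\,dF(x).
\]
In this section $m$ is the Hermite rank of the class
$1_{\{G(\cdot)\leq x\}}-F(x)$, $x\in\R$, that is,
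\begin{equation}
 m=\min\{q\geq1:\ J_q\not\equiv0\},
\label{eq:rank}
\end{equation}
and $d_n$ is formed with this $m$. The main theorem is Theorem~3.1 of Dehling,
Rooch and Taqqu (2017); we refer to the numbering of their 2013 preprint.

\begin{theorem}
\label{th:main}
Let $G$ be measurable, let $F$ be continuous, and let $0<D<1/m$, with $m$ as in
(\ref{eq:rank}). For every real sequence $h_n\to0$, we have under
$\mathcal A_{\tau,h_n}$
\[
 W_n(\lambda)-\frac n{d_n}\,\phi_\tau(\lambda)\,\Delta(h_n)\claw
 \frac{\int_\R J_m\,dF}{m!}\big(Z_m(\lambda)-\lambda Z_m(1)\big).
\]
\end{theorem}

\begin{remark}
(i) No moment of $G(\xi_1)$ and no rate for $h_n$ is assumed, and
$\int J_m\,dF$ may vanish. The choice $h_n=0$ gives the limit under the null
hypothesis found by Dehling, Rooch and Taqqu (2013).

(ii) The original statement prints the range of $D$ as $0\leq D<1/m$. The value
$D=0$ is excluded there too, both by the model (\ref{eq:acf}) and by the
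stated range $H\in(\frac12,1)$.
\end{remark}

\begin{corollary}
\label{co:main}
Suppose in addition that $F$ has a square integrable density $f$, for instance
a bounded one. If $nh_n/d_n\to c\in\R$, then under $\mathcal A_{\tau,h_n}$
\[
 W_n(\lambda)\claw\frac{\int_\R J_m\,dF}{m!}\big(Z_m(\lambda)-\lambda Z_m(1)\big)
 +c\,\phi_\tau(\lambda)\int_\R f^2(x)\,dx.
\]
\end{corollary}

Both results come from a comparison of $W_n$ with the CUSUM process of the
variables $F(\epsilon_i)$. Let $\omega(h)=\sup_x|F(x+h)-F(x)|$. From now on,
$C$ denotes constants that depend only on $\rho$ and $m$.

\begin{proposition}
\label{pr:approx}
Let $G$, $F$ and $D$ be as in Theorem~\ref{th:main}. For every $h\in\R$, we
have under $\mathcal A_{\tau,h}$
\[
 E\sup_{0\leq\lambda\leq1}\Big|W_n(\lambda)-\frac n{d_n}\phi_\tau(\lambda)\Delta(h)
 -U_n^{F\circ G}(\lambda)\Big|
 \leq C\Big(\omega(h)+\Big(\frac{d_n}n\Big)^{1/3}\Big).
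\]
\end{proposition}

The proof uses two lemmas. A \emph{block} is a possibly empty set of
consecutive integers in $\{1,\ldots,n\}$. For a block $A$ and a bounded Borel
function $u$, put
\[
 \nu_A=\sum_{i\in A}(\delta_{\epsilon_i}-F),\qquad
 \nu_A(u)=\int u\,d\nu_A,\qquad
 M(u)=\max_{A\text{ block}}|\nu_A(u)|,
\]
where $\delta_x$ is the unit mass at $x$. We write $M(I)$ for $M(1_I)$. The
first lemma is a standard maximal inequality, proved by the dyadic argument of
Rademacher and Menshov; compare M\'oricz (1976).

\begin{lemma}
\label{le:max}
For every bounded Borel function $u$,
\[
 \|M(u)\|_2\leq C\,d_n\,\|u(\epsilon_1)\|_2.
\]
\end{lemma}

\begin{proof}
For $1\leq q<m$, the finite signed measure
$I\mapsto E(1_I(\epsilon_1)H_q(\xi_1))$ has distribution function $J_q\equiv0$.
It therefore vanishes, and $a_q(u\circ G)=0$. By (\ref{eq:cov}), a block $A$ of
length $l$ satisfies
\[
 E\,\nu_A(u)^2\leq\sum_{i,j\in A}|\rho(i-j)|^m\,\|u(\epsilon_1)\|_2^2
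 \leq l\,r(l)\,\|u(\epsilon_1)\|_2^2.
\]
Let $M_s$ be the maximum of $|\nu_A(u)|$ over the dyadic blocks
$A=\{(p-1)2^s+1,\ldots,p2^s\}$, $1\leq p\leq n/2^s$. Bounding a maximum of
squares by their sum, we get $EM_s^2\leq n\,r(2^s)\|u(\epsilon_1)\|_2^2$. Each
set $\{1,\ldots,k\}$ is a disjoint union of dyadic blocks of distinct lengths,
and each block is a difference of two such sets. Thus
\[
 \|M(u)\|_2\leq2\sum_{s:\,2^s\leq n}\|M_s\|_2
 \leq2\,\|u(\epsilon_1)\|_2\sum_{s:\,2^s\leq n}\sqrt{n\,r(2^s)}.
\]
By (\ref{eq:r}), $r(2^{s+1})/r(2^s)\to2^{1-mD}>1$. So the sum is at most a
constant times its last term, which is at most $\sqrt{n\,r(n)}\leq Cd_n$.
\end{proof}

The second lemma bounds the degenerate term of the Hoeffding decomposition.
Let $\Pi_h=\{(x,y)\in\R^2:x\leq y+h\}$.

\begin{lemma}
\label{le:deg}
For every $h\in\R$,
\[
 E\max_{A,B\text{ \rm blocks}}\big|(\nu_A\otimes\nu_B)(\Pi_h)\big|
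 \leq C\,n\,d_n\,(d_n/n)^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $K$ be a positive integer. The function $F(y)+F(y+h)$ increases
continuously from $0$ to $2$. Choose $-\infty=y_0<y_1<\cdots<y_{2K}=\infty$ so
that it equals $b/K$ at $y_b$. The intervals $I_b=(y_{b-1},y_b]\cap\R$
partition $\R$, and
\[
 F(I_b)\leq1/K,\qquad F(I_b+h)\leq1/K.
\]
Put $Q_b=(-\infty,y_{b-1}+h]$, so that $Q_1$ is empty. The part of $\Pi_h$ with
$y\in I_b$ is the disjoint union of the rectangle $Q_b\times I_b$ and a
triangle contained in $(I_b+h)\times I_b$.

On the rectangle, the product measure factorizes. On the triangle, we bound it
by the product of the total variation measures, which satisfy
\[
 |\nu_A|(I)\leq\sum_{i=1}^n\big(1_I(\epsilon_i)+F(I)\big)\leq M(I)+2nF(I).
\]
Hence, for all blocks $A$ and $B$,
\[
 \big|(\nu_A\otimes\nu_B)(\Pi_h)\big|\leq\sum_{b=1}^{2K}
 \Big\{M(Q_b)M(I_b)+\Big(M(I_b+h)+\frac{2n}K\Big)\Big(M(I_b)+\frac{2n}K\Big)\Big\}.
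\]
By Lemma~\ref{le:max}, $\|M(Q_b)\|_2\leq Cd_n$, while $\|M(I_b)\|_2$ and
$\|M(I_b+h)\|_2$ are at most $Cd_n/\sqrt K$. By the Cauchy--Schwarz inequality,
the right-hand side has expectation at most
\[
 CK\Big\{\frac{d_n^2}{\sqrt K}+\Big(\frac{d_n}{\sqrt K}+\frac nK\Big)^2\Big\}
 \leq C\Big(d_n^2\sqrt K+\frac{n^2}K\Big).
\]
Take $K=\lceil(n/d_n)^{4/3}\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:approx}]
For blocks $A$ and $B$, define
\begin{align*}
 T_h(A,B)&=\sum_{i\in A}\sum_{j\in B}
 \Big(1_{\{\epsilon_i\leq\epsilon_j+h\}}-\frac12\Big),\\
 \Lambda(A,B)&=\sum_{i\in A}\sum_{j\in B}\big(F(\epsilon_j)-F(\epsilon_i)\big).
\end{align*}
Let $F_h$ be the function $F(\cdot+h)$. As $F$ is continuous, the sections of
$\Pi_h$ at fixed $y$ and at fixed $x$ have $F$-measure $F_h(y)$ and
$1-F_{-h}(x)$, and $(F\otimes F)(\Pi_h)=\frac12+\Delta(h)$. The indicators in
$T_h(A,B)$ add up to the mass that
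$(|A|F+\nu_A)\otimes(|B|F+\nu_B)$ gives to $\Pi_h$. Multiplying out, and using
$\nu_A(\R)=0$, we obtain the Hoeffding decomposition
\[
 T_h(A,B)=|A|\,|B|\,\Delta(h)+|A|\,\nu_B(F_h)-|B|\,\nu_A(F_{-h})
 +(\nu_A\otimes\nu_B)(\Pi_h).
\]
Since $\Lambda(A,B)=|A|\,\nu_B(F_0)-|B|\,\nu_A(F_0)$, it follows that
\begin{equation}
 \big|T_h(A,B)-|A|\,|B|\,\Delta(h)-\Lambda(A,B)\big|\leq R(h)
\label{eq:lin}
\end{equation}
for all blocks $A$ and $B$, where
\[
 R(h)=nM(F_h-F_0)+nM(F_{-h}-F_0)+\max_{A,B}\big|(\nu_A\otimes\nu_B)(\Pi_h)\big|.
\]
We have $|F_{\pm h}-F_0|\leq\omega(h)$, so the two lemmas give
\begin{equation}
 ER(h)\leq C\,n\,d_n\big(\omega(h)+(d_n/n)^{1/3}\big).
\label{eq:R}
\end{equation}

Now let $A=\{1,\ldots,[n\lambda]\}$ and $B=\{[n\lambda]+1,\ldots,n\}$. The shift
affects only the pairs in $A'\times B'$, defined in (\ref{eq:blocks}). Hence
\begin{equation}
 n\,d_nW_n(\lambda)=T_0(A,B)+T_h(A',B')-T_0(A',B'),
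\label{eq:split}
\end{equation}
an identity which is also the starting point of the original proof. Apply
(\ref{eq:lin}) to the three terms of (\ref{eq:split}). The two copies of
$\Lambda(A',B')$ cancel, $\Delta(0)=0$, and
$\Lambda(A,B)=n\,d_nU_n^{F\circ G}(\lambda)$. Using (\ref{eq:count}) and
$|\Delta(h)|\leq\omega(h)$, we find for every $\lambda$
\[
 \big|n\,d_nW_n(\lambda)-n^2\phi_\tau(\lambda)\Delta(h)
 -n\,d_nU_n^{F\circ G}(\lambda)\big|\leq R(h)+2R(0)+n\,\omega(h).
\]
Divide by $n\,d_n$ and apply (\ref{eq:R}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A continuous distribution function is uniformly continuous, so
$\omega(h_n)\to0$. Also $d_n/n\to0$. By Proposition~\ref{pr:approx}, it remains
to find the limit of $U_n^{F\circ G}$. Since
$F(\epsilon_1)=1-\int1_{\{\epsilon_1\leq x\}}\,dF(x)$, Fubini's theorem gives
\[
 a_q(F\circ G)=-\int_\R J_q\,dF,\qquad q\geq1.
\]
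This vanishes for $q<m$, so (\ref{eq:cusum}) with $g=F\circ G$ gives the stated
limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:main}]
Translation is continuous in $L^2(\R)$. Hence, as $h\to0$,
\begin{equation}
 \Delta(h)=h\int_0^1\!\!\int_\R f(x+sh)f(x)\,dx\,ds
 =h\Big(\int_\R f^2(x)\,dx+o(1)\Big).
\label{eq:delta}
\end{equation}
Insert this into Theorem~\ref{th:main}.
\end{proof}

\section{ARE of the Two Tests for LRD Data}
\label{sec:are}
We now deduce the efficiency formula, Theorem~4.2 of Dehling, Rooch and Taqqu
(2017). The method is theirs: the two standardized processes have the same
limit, except for the size of the drift.

Assume that $EG^2(\xi_1)<\infty$, that $F$ has a bounded density $f$, and that
the constants
\[
 s_C=|a_1(G)|,\qquad s_W=\Big|\int_\R J_1\,dF\Big|
\]
are positive. Both Hermite ranks then equal $1$. (The condition $s_W>0$ is
implicit in the original theorem, where the test statistic and the formula have
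$s_W$ in the denominator.) For a critical value $q>0$, the CUSUM test and the
Wilcoxon test reject when
\[
 \sup_\lambda D_n(\lambda)/s_C\geq q\qquad\text{and}\qquad
 \sup_\lambda W_n(\lambda)/s_W\geq q,
\]
respectively. Everything below holds equally for the two-sided tests, with
absolute values inside the suprema.

Fix $0<\tau<1$, and let $\alpha$ be the common asymptotic level of the tests.
Given $\beta\in(\alpha,1)$, consider sample sizes $n_C(h)$ and $n_W(h)$, tending
to infinity as $h\downarrow0$, along which the power of the respective test at
$\mathcal A_{\tau,h}$ tends to $\beta$. The ARE of the Wilcoxon test relative
to the CUSUM test is the limit of $n_C(h)/n_W(h)$. It is determined by the
drift coefficients
\[
 e_C=\frac1{s_C},\qquad e_W=\frac1{s_W}\int_\R f^2(x)\,dx.
\]

\begin{example}
\label{ex:gauss}
Let $G(x)=x$, so that $f$ is the standard normal density. Then $s_C=1$ and
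$J_1(x)=\int_{-\infty}^xyf(y)\,dy=-f(x)$. Thus $s_W=\int f^2(x)\,dx$, and
$e_C=e_W=1$.
\end{example}

The limiting power is described by
\[
 Y_t=\sup_{0\leq\lambda\leq1}\big(B_H(\lambda)-\lambda B_H(1)+t\,\phi_\tau(\lambda)\big),
 \qquad\psi(t)=P(Y_t\geq q),
\]
and $\alpha=\psi(0)$. Taking $q>0$ excludes no level in $(0,1)$: the law of the
iterated logarithm gives $\limsup_{\lambda\downarrow0}B_H(\lambda)/\lambda=\infty$,
so that $Y_0>0$ almost surely. The next lemma supplies two regularity
properties which the original argument takes for granted.

\begin{lemma}
\label{le:psi}
We have $P(Y_t=q)=0$ for all $t$. For $\beta\in(\alpha,1)$, the equation
$\psi(t)=\beta$ has exactly one solution $t_\beta$ in $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\Gamma(x,t)=P(Y_t\leq x)$. The condition $Y_t\leq x$ defines a convex set
of triples $(B_H,x,t)$. Marginals of log-concave functions are log-concave
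(Pr\'ekopa (1973)), so $\Gamma$ is log-concave if $\lambda$ is restricted to a
finite set. Letting that set increase to a dense one shows that $\Gamma$ itself
is log-concave.

With positive probability, $B_H$ lies in any given uniform neighbourhood of a
continuous function on $[0,1]$ that vanishes at $0$; see Cherny (2008). Taking
the function $-t\phi_\tau$, we get $\Gamma(x,t)>0$ for $x>0$. Thus
$\log\Gamma$ is finite and concave on $\{x>0\}$, and hence continuous there.
This proves the first claim. The concave function $\log\Gamma(q,\cdot)$ equals
$\log(1-\alpha)$ at $0$. It tends to $-\infty$ as $t\to\infty$, because
$\phi_\tau(\tau)>0$. It therefore takes the smaller value $\log(1-\beta)$
exactly once on $(0,\infty)$.
\end{proof}

\begin{theorem}
\label{th:are}
Let $0<D<1$. Under the assumptions of this section, sample sizes $n_C(h)$ and
$n_W(h)$ as above exist. For every choice of them, and for all $\tau$, $\alpha$
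and $\beta$ as above,
\[
 \lim_{h\downarrow0}\frac{n_C(h)}{n_W(h)}=\Big(\frac{e_W}{e_C}\Big)^{2/D}
 =\left(\frac{|a_1(G)|\int_\R f^2(x)\,dx}{|\int_\R J_1\,dF|}\right)^{2/D}.
\]
For Gaussian data, $G(x)=x$, the limit is $1$.
\end{theorem}

\begin{proof}
Put $v(n)=n/d_n$. Consider either test, with drift coefficient $e$, and suppose
that $n\to\infty$, $h\downarrow0$ and $e\,h\,v(n)\to t\in[0,\infty]$. If $t$ is
finite, the test statistic converges in distribution to $Y_t$, by
Theorem~\ref{th:cusum} or Corollary~\ref{co:main} and the symmetry of $B_H$.
The power then tends to $\psi(t)$. If $t=\infty$, the drift at $\lambda=\tau$
tends to infinity, by (\ref{eq:count}) or (\ref{eq:delta}), while the remaining
part is tight, by (\ref{eq:cusum}) or Theorem~\ref{th:main}. The power then
tends to $1$. Passing to subsequences and using Lemma~\ref{le:psi}, we see that
the power tends to $\beta$ if and only if $e\,h\,v(n)\to t_\beta$.

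By (\ref{eq:dn}), $v$ is regularly varying with index $D/2>0$. In particular
$v(n)\to\infty$ and $v(n+1)/v(n)\to1$, so sample sizes with this property
exist. They satisfy $v(n_C)/v(n_W)\to e_W/e_C$, and regular variation gives
$n_C/n_W\to(e_W/e_C)^{2/D}$. The last assertion follows from
Example~\ref{ex:gauss}.
\end{proof}

\section{ARE of the Two Tests for IID Data}
The dependence structure entered the proof of Proposition~\ref{pr:approx} only
through Lemma~\ref{le:max}. Independent data therefore need no new estimate.
In this section we put $d_n=\sqrt n$, and define the tests as in
Section~\ref{sec:are} with $s_C=\sigma$ and $s_W=1/\sqrt{12}$, where
$\sigma^2=\Var(\epsilon_1)$.

\begin{theorem}
Let the $\epsilon_i$ be i.i.d.\ with finite variance $\sigma^2$ and bounded
density $f$, and let $B^\circ$ be a Brownian bridge. If
$\sqrt n\,h_n\to c\in\R$, then under $\mathcal A_{\tau,h_n}$
\begin{align*}
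 D_n(\lambda)&\claw\sigma B^\circ(\lambda)+c\,\phi_\tau(\lambda),\\
 W_n(\lambda)&\claw\frac1{\sqrt{12}}B^\circ(\lambda)
 +c\,\phi_\tau(\lambda)\int_\R f^2(x)\,dx.
\end{align*}
The ARE of the Wilcoxon test relative to the CUSUM test is
$12\sigma^2(\int_\R f^2(x)\,dx)^2$. For Gaussian data it is $3/\pi$.
\end{theorem}

\begin{proof}
Doob's inequality gives $\|M(u)\|_2\leq4\sqrt n\,\|u(\epsilon_1)\|_2$, which
replaces Lemma~\ref{le:max}. Lemma~\ref{le:deg} and
Proposition~\ref{pr:approx} follow as before, with $U_n^{F\circ G}$ read as the
CUSUM process of the $F(\epsilon_i)$. Donsker's theorem replaces Theorem~A. We
apply it to the $\epsilon_i$ and to the $F(\epsilon_i)$, which are uniform on
$[0,1]$ and have variance $1/12$. With (\ref{eq:count}) and (\ref{eq:delta}),
this gives the two limits.

The arguments of Section~\ref{sec:are} now apply with $H=\frac12$ and
$v(n)=\sqrt n$. They show that the ARE is
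$(e_W/e_C)^2=12\sigma^2(\int f^2(x)\,dx)^2$. For a normal density,
$\int f^2(x)\,dx=1/(2\sigma\sqrt\pi)$.
\end{proof}

\end{document}
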